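\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\BC}{\mathbb C}
\newcommand{\BP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\ot}{\otimes}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[Determinantal equations for three-slice tensors]
{Determinantal equations for the border rank\\ of three-slice tensors, and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

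\begin{abstract}
We give a $105\times105$ matrix of linear forms whose determinant defines the
hypersurface of tensors of border rank at most eight in
$\BC^3\ot\BC^5\ot\BC^7$. The degree of this hypersurface was found numerically by
Hauenstein, Ikenmeyer and Landsberg. We then ask how far such equations can go.
For $b\le c\le 2b$, we prove that no linear rank method on
$\BC^3\ot\BC^b\ot\BC^c$ gives a border rank lower bound above
$b+b^2/(3b-c)+12$. We construct matrices that attain $b+b^2/(3b-c)$ whenever $(b,c)$ is
a multiple of $(d+1,2d)$. For each fixed ratio $1<c/b<2$ and large $b$, the barrier is a
constant factor below the generic rank, although cactus varieties equal secant
varieties in these formats. The asymptotically optimal bound, as a function of
$c/b$, has infinitely many plateaus, which come from exceptional vector bundles
on the plane.
\end{abstract}

\maketitle

\section{Introduction}

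Among the numerical results of Hauenstein, Ikenmeyer and Landsberg \cite{HIL} is that
the $3\times5\times7$ tensors of border rank at most eight form a hypersurface of
degree $105$. Their computation does not produce the polynomial. We show that it is
a determinant, construct further equations in the same way, and prove that no matrix
of linear forms does substantially better.

\subsection{Border rank and flattenings}

Throughout, $A,B,C$ are complex vector spaces of dimensions $3,b,c$, with
$b\le c\le 2b$. We write $\s_r=\s_{r;3,b,c}\subset A\ot B\ot C$ for the variety of
tensors of border rank at most $r$. Its dimension is at most $r(b+c+1)$, so a general
tensor has border rank at least $3bc/(b+c+1)$.

By a \emph{flattening} we mean any nonzero linear map $L$ from $A\ot B\ot C$ to a space
of matrices. No symmetry is assumed and the matrices may have any size. Let $\rho(L)$
be the largest rank of $L$ on a tensor of rank one. The minors of $L$ of size
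$r\rho(L)+1$ vanish on $\s_r$, so the border rank of $T$ is at least
$\rank L(T)/\rho(L)$. Bounds of this kind are called \emph{linear rank methods}. We say
that $L$ \emph{gives an equation for} $\s_r$ if one of these minors is a nonzero
polynomial. Set
\[
\Phi(b,c):=\sup_{L,\,T}\ \frac{\rank L(T)}{\rho(L)}.
\]
Some flattening gives an equation for $\s_r$ if and only if $r<\Phi(b,c)$.

A \emph{net} is a linear map $M\colon R\to H\ot A^*$, where $R,H$ are finite-dimensional.
Equivalently, it is a family of maps $M(a)\colon R\to H$ depending linearly on
$a\in A$. We write
\[
w=\dim R,\qquad h=\dim H,\qquad \rho=\rho(M)=\max_a\ \rank M(a).
\]
A nonzero net defines a flattening $L_M$, with $\rho(L_M)=\rho(M)$, by
\[
L_M(a\ot\beta\ot\gamma)=M(a)\ot(\beta\ot\gamma)\colon\ R\ot B^*\longrightarrow H\ot C .
\]
Exchanging the roles of $B$ and $C$ gives nothing new, since it amounts to transposing $M$.

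\subsection{Results}

Let $\cT$ be the tangent bundle of $\BP^2=\BP A$.

\begin{theorem}\label{thm:105}
The bundle $\cT(1)$ determines a net $M$ with $(w,h,\rho)=(21,15,13)$. For
$(b,c)=(5,7)$, the determinant of the $105\times105$ matrix $L_M$ is irreducible and its
zero set is $\s_{8;3,5,7}$. In particular, $\s_{8;3,5,7}$ has degree $105$.
\end{theorem}

Our main result bounds all flattenings at once.

\begin{theorem}\label{thm:main}
For $b\le c\le 2b$,
\[
\Phi(b,c)\ \le\ b+\frac{b^2}{3b-c}+12 .
\]
For flattenings defined by nets, the term $12$ may be omitted. If
$(b,c)=(k(d+1),2kd)$ with integers $k,d\ge1$, then an explicit net and an explicit tensor
attain the value $b+b^2/(3b-c)$.
\end{theorem}

Since
\[
\frac{3bc}{b+c}-\Big(b+\frac{b^2}{3b-c}\Big)=\frac{2b(c-b)(2b-c)}{(b+c)(3b-c)},
\]
linear rank methods miss the generic rank by a positive multiple of $b$, for every fixed
ratio $1<c/b<2$ and all large $b$.

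The dependence on $c/b$ is more intricate than the smooth bound suggests. The
\emph{slope} of a bundle and \emph{exceptional} bundles are recalled in
Section~\ref{sec:sheaves}.

\begin{theorem}\label{thm:stairs}
There is a continuous nondecreasing function $f$ on $[1,2]$ with the following properties.
\begin{enumerate}
\item $\Phi(b,c)\le bf(c/b)+12$, and $\Phi(b,c)/b\to f(y)$ as $b\to\infty$ and $c/b\to y$.
\item $f(y)\le(4-y)/(3-y)$ for all $y$, and $f(y)>\max\{3/2,y\}$ for $5/4<y<2$.
\item Let $E$ be $\cO(1)$, $\cO(2)$, $\cT(1)$, or any exceptional bundle of slope at least
$3$. Put
\[
h=h^0(E),\qquad \rho=h-\rank E,\qquad w=2\rho-c_1(E).
\]
Then $f$ is constant, with value $w/\rho$, on $[w/h,\ w/h+\eps]$ for some $\eps>0$.
\item Infinitely many of these plateaus, of distinct heights, lie over $[3/2,8/5]$.
\end{enumerate}
\end{theorem}

We do not determine $f$ at every point. The table lists a few values, as multiples of $b$
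for large $b$. The column $7/5$ says that the net of Theorem~\ref{thm:105} is
asymptotically optimal among all flattenings at its own ratio.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccccc}
c/b & 1&4/3&7/5&3/2&8/5\\ \hline
\text{standard and Koszul flattenings}&3/2&3/2&3/2&3/2&8/5\\
\text{best possible flattening, } f(c/b)&3/2&8/5&21/13&5/3&12/7\\
\text{dimension count}&3/2&12/7&7/4&9/5&24/13
\end{array}
\]

A dimension count predicts that $\s_r$ is a hypersurface when $r(b+c+1)=3bc-1$. This
happens infinitely often, for instance for $(r,b,c)=(9k^2-1,\,6k^2-k,\,6k^2+k)$. The
example of \cite{HIL} is the case $k=1$, and it turns out to be sporadic.

\begin{corollary}\label{cor:hyp}
Consider the triples $(r,b,c)$ with $2\le b\le c\le2b$ and $r(b+c+1)=3bc-1$. A net gives
an equation for $\s_{r;3,b,c}$ only for $(r,b,c)=(8,5,7)$. For all but finitely many of
these triples, no flattening at all gives an equation.
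\end{corollary}

The proof outline is as follows. A sufficiently positive bundle on $\BP^2$ gives a net,
namely the matrix of linear relations among its sections. These nets supply the equations
(Sections~\ref{sec:bundles} and~\ref{sec:equations}). Conversely, the cokernel of a net is
a sheaf on $\BP^2$, and inequalities for stable sheaves bound $\rho$ from below
(Section~\ref{sec:nets}). We then show that an arbitrary flattening is controlled by two
nets, up to the error $12$ (Section~\ref{sec:reduction}). The two sides are matched in
Section~\ref{sec:exact}. The only computer-assisted input is the dimension of
$\s_{8;3,5,7}$, which we quote from \cite{COV} in the proof of Theorem~\ref{thm:105}.

\subsection{Other equations and other barriers}

Strassen's equations \cite{St} give the bound $3b/2$, and the standard flattening gives
$c$. The Koszul flattenings of \cite{LO2}, taken in any of the three factors, give at most
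$\max\{3b/2,\,c+3\}$ in our formats. We know of no earlier flattening shown to exceed
$\max\{3b/2,c\}$ by a positive multiple of $b$.

The use of vector bundles to produce flattenings is due to Landsberg and Ottaviani
\cite{LO}, and our nets are instances of their construction. For line bundles and
$r\le c$, closely related multiplication maps are used by Telen and Vannieuwenhoven
\cite{TV} to decompose tensors. Derksen and Makam \cite{DM} treat flattenings of the form
$L_M$ as blow-ups of spaces of matrices and relate them to noncommutative rank.
Exceptional bundles play a similar role in Huizenga's work on interpolation in the plane
\cite{Hu}.

Barriers for linear rank methods were proved by Efremenko, Garg, Oliveira and Wigderson
\cite{EGOW}. They are explained by cactus varieties, see Ga\l\k{a}zka \cite{Ga} and
Buczy\'nski \cite{Bu}. For three slices the cactus barrier is vacuous, as we review in
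Section~\ref{sec:cactus}. Our barrier concerns linear rank methods only. It says nothing
about the nonlinear flattenings of \cite{DMi}, or about polynomials found by
representation theory as in \cite{HIL}.

\subsection{Sheaves on the plane}\label{sec:sheaves}

We have $H^0(\cO(1))=A^*$. A torsion-free sheaf $N$ of rank $n>0$ on $\BP^2$ has
\emph{slope} $\nu=c_1(N)/n$ and \emph{discriminant}
$\Delta=\nu^2/2-\mathrm{ch}_2(N)/n$. Stability of sheaves means slope stability. With
$P(t)=(t+1)(t+2)/2$, the Riemann--Roch theorem reads
\[
\chi(N)=n\,(P(\nu)-\Delta),\qquad
\chi(N,N')=nn'\,(P(\nu'-\nu)-\Delta-\Delta').
\]
Bogomolov's inequality says that $\Delta\ge0$ if $N$ is stable. We write $\mu_{\min}(N)$
for the least slope of a nonzero torsion-free quotient of $N$. It is attained by a stable
quotient. See \cite{HL,OSS} for this material.

A stable bundle of rank $m$ is \emph{exceptional} if $\Delta=\frac12(1-m^{-2})$. Line
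bundles and twists of $\cT$ are examples. There are infinitely many exceptional slopes
between consecutive integers, and an exceptional bundle is the only point of its moduli
space \cite{DLP}. A general stable sheaf of rank at least two has at most one nonzero
cohomology group \cite{GH}. Hence so does every exceptional bundle.

We call $N$ \emph{regular} if $H^1(N(-1))=H^2(N(-2))=0$. Then $N$ has no higher
cohomology in nonnegative twists, is globally generated, and its sections generate those
of all positive twists. An exceptional bundle of slope at least $1$ is regular, because
$\chi(N(-1))>0$ and $H^2(N(-2))=\Hom(N,\cO(-1))^*=0$.

\section{Turning bundles into matrices}\label{sec:bundles}

\subsection{The net of a bundle}

Let $E$ be a regular vector bundle. Define a net $M_E$ as the inclusion $R\subset H\ot A^*$,
where
\[
H=H^0(E),\qquad R=\ker\big(H\ot A^*\to H^0(E(1))\big).
\]

\begin{lemma}\label{lem:bundle}
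The net $M_E$ has $\rho=h-\rank E$ and $w=2\rho-c_1(E)$. For $T\in A\ot B\ot C$, let $K$ be
the kernel of $T\colon A^*\ot B^*\to C$, and let $\cK$ be the kernel of
$K\ot\cO\to B^*\ot\cO(1)$. Then
\[
\ker L_{M_E}(T)\simeq H^0(E\ot\cK).
\]
\end{lemma}

\begin{proof}
Let $J$ be the kernel of $H\ot\cO\to E$. Then $H^1(J)=0$ and
$H^2(J(-1))=H^1(E(-1))=0$. So $J(1)$ is regular and is generated by $H^0(J(1))=R$. The image
of $M_E(a)$ is therefore the fiber of $J$ at $[a]$, which gives $\rho$. By Riemann--Roch,
$h^0(E(1))=h+c_1(E)+2\rank E$, and $w=3h-h^0(E(1))$.

The map $L_{M_E}(T)$ is the composition
$R\ot B^*\subset H\ot A^*\ot B^*\to H\ot C$. Its kernel is $(R\ot B^*)\cap(H\ot K)$, which
is the kernel of $H^0(E)\ot K\to H^0(E(1))\ot B^*$.
\end{proof}

\begin{example}\label{ex:nets}
For $E=\cO(d)$ with $d\ge1$,
\[
(w,h,\rho)=\Big(d(d+2),\ \frac{(d+1)(d+2)}2,\ \frac{d(d+3)}2\Big).
\]
The case $d=1$ is the net of skew-symmetric $3\times3$ matrices, which yields Strassen's
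equations. For $E=\cT(1)$, the space $H$ consists of the quadratic vector fields on $A$
modulo multiples of the Euler field. Here $h=18-3=15$, $\rank E=2$ and $c_1(E)=5$, so
$(w,h,\rho)=(21,15,13)$.
\end{example}

\subsection{Direct sums}\label{sec:sums}

If $T\in A\ot B\ot C$, replace each of its three slices by a block diagonal matrix with $k$
equal blocks. This gives a tensor $T^{(k)}$ of format $3\times kb\times kc$, and
$\rank L_M(T^{(k)})=k\rank L_M(T)$ for every net $M$.

\section{The equations}\label{sec:equations}

\subsection{$\s_{8;3,5,7}$}

Let $M=M_{\cT(1)}$. The matrix $L_M$ has size $21\cdot5=15\cdot7=105$, and its rank on
$\s_8$ is at most $8\cdot13=104$. To see that its determinant is not zero we use the
following computation. Let $S=\BC[x,y,z]$.

\begin{lemma}\label{lem:30}
The matrix
\[
\begin{pmatrix}x^2&z^2&y^2&0&y(x+z)\\ 0&x^2&z^2&y^2&z(x+y)\end{pmatrix}
\]
induces an isomorphism $S_2^{\oplus5}\to S_4^{\oplus2}$.
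\end{lemma}

\begin{proof}
Both spaces have dimension $30$, so we show that the cokernel of the matrix vanishes in
degree four. Call its generators $e_1,e_2$ and put $p=x^2e_2$, $q=y^2e_1$. The first four
columns say that
\[
x^2e_1=0,\qquad z^2e_1=-p,\qquad z^2e_2=-q,\qquad y^2e_2=0.
\]
It follows that $x^2q=y^2p=0$, that $x^2p=-x^2z^2e_1=0$ and $y^2q=-y^2z^2e_2=0$, and that
$z^2p=-x^2q=0$ and $z^2q=-y^2p=0$. So the degree four part is spanned by
\[
p_1=yz\,p,\quad p_2=zx\,p,\quad p_3=xy\,p,\quad q_1=yz\,q,\quad q_2=zx\,q,\quad q_3=xy\,q .
\]
The last column is $yz(e_1+e_2)+zx\,e_2+xy\,e_1$. Multiplying it by $x^2$, $y^2$, $xy$,
$yz$, $zx$ and $z^2$ shows, in this order, that the following elements vanish:
\[
p_1+p_2,\quad q_1+q_3,\quad p_1+q_2,\quad q_2-q_3,\quad p_3+q_3,\quad p_1+q_1+q_2+p_3 .
\]
The first five give $q_1=p_3=p_1$ and $p_2=q_2=q_3=-p_1$. The last then gives $2p_1=0$.
\end{proof}

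\begin{proof}[Proof of Theorem~\ref{thm:105}]
By Lemma~\ref{lem:30}, the matrix defines a surjection of sheaves, and hence an exact
sequence
\[
0\to G\to\cO(3)^{\oplus5}\to\cO(5)^{\oplus2}\to0
\]
with $H^0(G(-1))=H^1(G(-1))=0$. Also $H^2(G(-2))=0$. So $G$ is a regular bundle of rank $3$
and degree $5$, with $h^0(G)=50-42=8$.

Let $J$ be the kernel of $H^0(G)\ot\cO\to G$. We have $H^1(J(k))=0$ for $k\ge0$ by
regularity, and for $k<0$ because $H^0(G(k))=0$. By Horrocks' criterion \cite{OSS}, $J$ is a
sum of line bundles. It has rank $5$, degree $-5$ and no sections, so $J=B\ot\cO(-1)$ with
$\dim B=5$. With $K=H^0(G)^*$, dualizing the two sequences gives
\[
0\to G^*\to K\ot\cO\to B^*\ot\cO(1)\to0,\qquad
0\to\cO(-5)^{\oplus2}\to\cO(-3)^{\oplus5}\to G^*\to0 .
\]
The second shows that $H^0(G^*)=0$, so $K$ embeds in $A^*\ot B^*$. Let $C$ be the
$7$-dimensional quotient and let $T$ be the quotient map. By Lemma~\ref{lem:bundle},
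$\ker L_M(T)=H^0(\cT(1)\ot G^*)$. This is zero by the second sequence, since
$H^0(\cT(-2))=H^1(\cT(-4))=0$. Thus $\det L_M$ is a nonzero polynomial of degree $105$
vanishing on $\s_8$.

A general tensor of rank $8$ and format $3\times5\times7$ has a unique decomposition
\cite[Thm.~1.1]{COV}. Hence $\s_8$ has dimension $8\cdot13=104$ and is an irreducible
hypersurface. Each of $GL(A)$, $GL(B)$, $GL(C)$ multiplies its equation by a power of the
determinant. Considering scalar matrices, we see that the degree of the equation is
divisible by $3$, $5$ and $7$. Since it divides $\det L_M$, the two agree up to scale.
\end{proof}

\subsection{$\s_{r;3,k(d+1),2kd}$}\label{sec:line}

Take $A=S^2\BC^2$ and $B=S^d\BC^2$. Let $C^*\subset A\ot B$ be the kernel of multiplication
$A\ot B\to S^{d+2}\BC^2$. It has dimension $2d$, and its inclusion is a tensor
$T_d\in A\ot B\ot C$.

\begin{proposition}\label{prop:line}
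For $M=M_{\cO(d)}$, the square matrix $L_M(T_d^{(k)})$ is invertible. Hence $T_d^{(k)}$,
which has format $(3,b,c)=(3,k(d+1),2kd)$, has border rank at least
\[
\frac{\rank L_M(T_d^{(k)})}{\rho(M)}=\frac{2k(d+1)(d+2)}{d+3}=b+\frac{b^2}{3b-c}.
\]
\end{proposition}

\begin{proof}
We may assume $k=1$. The matrix has size $d(d+1)(d+2)$. In the notation of
Lemma~\ref{lem:bundle}, $K^*=S^{d+2}\BC^2$. Multiplication by a nonzero binary quadric is
injective, so the cokernel $G$ of $B\ot\cO(-1)\to K^*\ot\cO$ is a bundle of rank $2$ and
degree $d+1$. Thus $\cK=G^*=G(-d-1)$, and $H^0(\cK(d))=H^0(G(-1))=0$.
\end{proof}

For $k=1$ this matrix is the classical one computing the resultant of $d+3$ bilinear forms
on $\BP^2\times\BP^d$, see \cite[Ch.~14]{GKZ}.

\subsection{$\s_{6;3,4,6}$}

For this variety, the computations of \cite{HIL} found no equation up to degree $14$. Taking
$d=3$ and $k=1$ gives a generically invertible $60\times60$ matrix whose rank on
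$\s_{6;3,4,6}$ is at most $54$. So the ideal contains nonzero minors of degree $55$. We do
not claim that this degree is minimal.

\section{How well a net can do}\label{sec:nets}

\subsection{Semistable nets}

A \emph{subnet} of $M$ is a pair $R'\subset R$, $H'\subset H$ with
$M(R')\subset H'\ot A^*$. Quotients are defined accordingly. The \emph{ratio} of $M$ is
$x=w/h$. We call $M$ \emph{semistable} if $w,h>0$ and $\dim R'\le x\dim H'$ for every
subnet. In that case $M$ is injective, and every nonzero quotient has ratio at least $x$.

Nets are representations of the Kronecker quiver with three arrows, and we use two standard
facts about them.
\begin{itemize}
\item Every net has a Harder--Narasimhan filtration by subnets. The successive quotients
have strictly decreasing ratios in $[0,\infty]$, and those with ratio in $(0,\infty)$ are
semistable \cite{Re}.
\item If $M$ is semistable, then $L_M(T_0)$ is square and invertible for some tensor $T_0$
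of some format $3\times b_0\times c_0$ with $b_0,c_0>0$. This combines King's criterion
\cite{Ki} with the determinantal description of semi-invariants \cite{DW,SvdB}.
\end{itemize}
For $1\le y\le2$ we define
\begin{equation}\label{eq:f}
f(y):=\sup_{M\text{ semistable}}v(M,y),\qquad v(M,y):=\frac{\min\{w,\,yh\}}{\rho}.
\end{equation}
Corollary~\ref{cor:smooth} below shows that $f$ is finite. It is nondecreasing and $f(y)/y$
is nonincreasing, so $f$ is continuous.

\begin{lemma}\label{lem:cut}
For every net $M$ and every $T\in A\ot B\ot C$, we have
$\rank L_M(T)\le bf(c/b)\,\rho(M)$.
\end{lemma}

\begin{proof}
Let $M_i$ be the successive quotients of the filtration. Let $(R',H')$ be the step formed by
those of ratio greater than $c/b$. Then $L_M(T)$ maps $R'\ot B^*$ into $H'\ot C$, so
\[
\rank L_M(T)\le c\dim H'+b\dim(R/R')=\sum_i\min\{bw_i,\,ch_i\}\le bf(c/b)\sum_i\rho(M_i).
\]
Since $M(a)$ is block triangular with diagonal blocks $M_i(a)$, we have
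$\sum_i\rho(M_i)\le\rho(M)$.
\end{proof}

\subsection{The sheaf of a net}

Let $N_M$ be the cokernel of $M\colon R\ot\cO(-1)\to H\ot\cO$, modulo its torsion. It has
rank $n=h-\rho$.

\begin{lemma}\label{lem:line}
Let $H_0$ be the kernel of $H\to H^0(N_M)$ and let $R_0=M^{-1}(H_0\ot A^*)$. Then
$H^1(N_M)=0$ and
\[
w-\dim R_0\ \le\ 2(h-\dim H_0)-2n-c_1(N_M).
\]
\end{lemma}

\begin{proof}
Put $e=c_1(N_M)$. The kernel $J$ of $H\ot\cO\to N_M$ is reflexive, hence locally free, of
rank $\rho$ and degree $-e$. Let $\ell$ be a general line. Then $J|_\ell$ is a subsheaf of a
trivial bundle, and $R\ot\cO_\ell(-1)\to J|_\ell$ is generically surjective. Therefore
\[
J|_\ell=\cO_\ell^{\oplus(\rho-e)}\oplus\cO_\ell(-1)^{\oplus e}.
\]
In particular $H^2(J)=H^0(J^*(-3))^*=0$, and so $H^1(N_M)=0$.

Since $H_0\ot\cO$ is a summand of $H\ot\cO$ contained in $J$, we can write
$J=(H_0\ot\cO)\oplus J_1$. As $H^0(J)=H_0$, we have $H^0(J_1)=0$. Hence restriction to
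$\ell$ is injective on $H^0(J_1(1))$. The space $R/R_0$ embeds in $H^0(J_1(1))$, so
\[
w-\dim R_0\le h^0(J_1(1)|_\ell)=2(\rho-\dim H_0)-e. \qedhere
\]
\end{proof}

For a stable torsion-free sheaf $N$ of slope $\nu>0$ and discriminant $\Delta$, with
$P(\nu)-\Delta>1$, set
\[
X(N):=2-\frac{\nu+2}{P(\nu)-\Delta}.
\]
If $N$ is a regular bundle, this is the ratio of $M_N$. The next proposition is the heart of
the barrier.

\begin{proposition}\label{prop:key}
Let $M$ be a semistable net of ratio $x$ with $\rho<h$. Then $\nu:=\mu_{\min}(N_M)$ is
positive, and there is a stable torsion-free sheaf $N$ of slope $\nu$, with
$P(\nu)-\Delta(N)>1$, such that
\[
x\le X(N)<2\qquad\text{and}\qquad w+\nu h\le(\nu+2)\rho .
\]
\end{proposition}

\begin{proof}
We have $\nu\ge0$ because $N_M$ is globally generated. Let $N$ be a stable quotient of $N_M$
of slope $\nu$, with rank $n'$ and discriminant $\Delta$. Let $N''$ be the kernel. Every
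nonzero torsion-free quotient of $N''$ has slope at least $\nu$, since otherwise $N_M$ would
have a quotient of slope less than $\nu$. By Serre duality, $H^2(N'')=H^2(N)=0$. Together
with $H^1(N_M)=0$, this gives $H^1(N)=0$. Hence
\[
h^0(N)=n'(P(\nu)-\Delta).
\]

Let $H'\neq0$ be the image of $H$ in $H^0(N)$, and let $R'$ be the image of $R$ in
$H'\ot A^*$. These form an injective quotient net $M'$, of dimensions $w',h'$, and there are
surjections $N_M\to N_{M'}\to N$. So $N_{M'}$ has slope at least $\nu$ and rank at least
$n'$, and $H'\to H^0(N_{M'})$ is injective. Lemma~\ref{lem:line} applied to $M'$ gives
$w'\le2h'-(\nu+2)n'$. By semistability and $h'\le h^0(N)$,
\[
0<x\le\frac{w'}{h'}\le2-\frac{\nu+2}{P(\nu)-\Delta}.
\]
This forces $P(\nu)-\Delta>1$. Since $\Delta\ge0$, it also forces $\nu>0$.

Now apply Lemma~\ref{lem:line} to $M$. The pair $(R_0,H_0)$ is a subnet and $x<2$, so
$\dim R_0\le2\dim H_0$. As $c_1(N_M)\ge\nu n$, we get $w\le2h-(\nu+2)n$. Substituting
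$n=h-\rho$ gives the second inequality.
\end{proof}

To use the proposition, introduce
\[
\varphi(z,\nu):=\frac{z(\nu+2)}{\nu+z}\qquad(0<z\le2,\ \nu>0).
\]
This function is strictly increasing in $z$, is strictly decreasing in $\nu$ when $z<2$, and
satisfies $\varphi(z,\nu)\ge z$. With $z=\min\{x,y\}$ we have $v(M,y)=zh/\rho$. The
proposition gives $h/\rho\le(\nu+2)/(\nu+x)$, and hence
\begin{equation}\label{eq:v}
v(M,y)\le\varphi(z,\nu),\qquad z\le\min\{y,X(N)\}.
\end{equation}
If instead $\rho=h$, then $v(M,y)\le y$.

\begin{corollary}\label{cor:smooth}
For $1\le y\le2$, we have $f(y)\le(4-y)/(3-y)$.
\end{corollary}

\begin{proof}
Suppose $\rho<h$. Bogomolov's inequality gives $z\le X(N)\le2\nu/(\nu+1)$, that is,
$\nu\ge z/(2-z)$. Thus
\[
v(M,y)\le\varphi\Big(z,\frac z{2-z}\Big)=\frac{4-z}{3-z}\le\frac{4-y}{3-y}.
\]
If $\rho=h$, use $y\le(4-y)/(3-y)$, which is equivalent to $(y-2)^2\ge0$.
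\end{proof}

\section{From arbitrary flattenings to nets}\label{sec:reduction}

\subsection{A lemma on anticommuting maps}

\begin{lemma}\label{lem:anti}
Let $Q_\beta\colon V\to W$ and $P_\beta\colon W\to U^*$ be linear maps of finite-dimensional
spaces, depending linearly on $\beta\in B$, with $P_\beta Q_\beta=0$ for all $\beta$. Then
there are subspaces $U'\subset U$ and $V'\subset V$, whose codimensions add up to at most
$\dim W$, such that $U'$ annihilates $P_\beta Q_{\beta'}V'$ for all $\beta,\beta'$.
\end{lemma}

\begin{proof}
We use induction on $\dim W$. If all the maps vanish, there is nothing to prove. Otherwise
choose $\beta_1$ with $k:=\rank P_{\beta_1}+\rank Q_{\beta_1}>0$, and put
\[
V_1=\ker Q_{\beta_1},\qquad U_1=(\im P_{\beta_1})^\perp,\qquad
W_1=\ker P_{\beta_1}/\im Q_{\beta_1}.
\]
Polarizing the hypothesis gives $P_{\beta_1}Q_\beta=-P_\beta Q_{\beta_1}$. So $Q_\beta$ maps
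$V_1$ into $\ker P_{\beta_1}$, and $U_1$ annihilates $P_\beta(\im Q_{\beta_1})$. We obtain
induced maps $V_1\to W_1\to U_1^*$, whose compositions are the restrictions of the original
ones. The codimensions of $U_1$ and $V_1$ add up to $k$, and $\dim W_1=\dim W-k$. The
induction hypothesis finishes the proof.
\end{proof}

\subsection{The reduction}

The proof below starts from an expansion around a general rank one tensor, as in
\cite{EGOW}. It uses the following observation of Flanders \cite{Fl}: if
$\rank(F_0+tF_1)\le\rank F_0$ for all $t$, then $F_1(\ker F_0)\subset\im F_0$.

\begin{proposition}\label{prop:reduction}
For every flattening $L$ there are nets $M_1,M_2$ with $\rho(M_1)+\rho(M_2)\le\rho(L)$ such
that, for all $T$,
\[
\rank L(T)\le\rank L_{M_1}(T)+\rank L_{M_2}(T)+12\,\rho(L).
\]
\end{proposition}

\begin{proof}
Put $\rho=\rho(L)$ and regard $L(T)$ as a bilinear form on $U\times V$. For general
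$\beta_0\in B$ and $\gamma_0\in C$, define an $A^*$-valued pairing by
\[
\langle u,v\rangle(a)=L(a\ot\beta_0\ot\gamma_0)(u,v).
\]
Its rank is $\rho$ at a general $a$. The induced maps $U\to A^*\ot V^*$ and
$V\to A^*\ot U^*$ have the largest rank possible among all choices of $(\beta_0,\gamma_0)$.
Their kernels $U_0$ and $V_0$ each have codimension at most $3\rho$.

Apply Flanders' observation to these two maps. We obtain linear maps
$p_\beta\colon U_0\to U$ and $q_\beta\colon V_0\to V$, which we may choose linear in
$\beta\in B$, such that
\begin{align*}
L(a\ot\beta\ot\gamma_0)(u,\cdot\,)&=\langle p_\beta u,\cdot\,\rangle(a)&&(u\in U_0),\\
L(a\ot\beta\ot\gamma_0)(\,\cdot,v)&=\langle\,\cdot,q_\beta v\rangle(a)&&(v\in V_0)
\end{align*}
for all $a$. Define $p_\gamma,q_\gamma$ for $\gamma\in C$ in the same way, using
$L(a\ot\beta_0\ot\gamma)$. We claim that for $u\in U_0$ and $v\in V_0$,
\begin{gather}
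\langle p_\beta u,q_\beta v\rangle=\langle p_\gamma u,q_\gamma v\rangle=0,\label{eq:sq}\\
L(a\ot\beta\ot\gamma)(u,v)=\langle p_\beta u,q_\gamma v\rangle(a)
+\langle p_\gamma u,q_\beta v\rangle(a).\label{eq:mixed}
\end{gather}

It suffices to check these identities at a general $a$. Expand
\[
\Lambda:=L\big(a\ot(\beta_0+s\beta)\ot(\gamma_0+t\gamma)\big)=\Lambda_0+\Lambda_1+\Lambda_2
\]
by degree in $(s,t)$. Put $p=s\,p_\beta u+t\,p_\gamma u$ and $q=s\,q_\beta v+t\,q_\gamma v$.
Then $\Lambda_1(u,\cdot\,)=\Lambda_0(p,\cdot\,)$ and
$\Lambda_1(\,\cdot,v)=\Lambda_0(\,\cdot,q)$. So the linear forms $\Lambda(u-p,\cdot\,)$ and
$\Lambda(\,\cdot,v-q)$ vanish to order at least two at $s=t=0$. Take a $\rho\times\rho$
submatrix of $\Lambda$ that is invertible at the origin, and border it by the row $u-p$ and
the column $v-q$. The bordered determinant is identically zero, because
$\rank\Lambda\le\rho$. Hence $\Lambda(u-p,v-q)$ vanishes to order at least four. Its
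quadratic part is
\[
\Lambda_2(u,v)-\Lambda_1(p,v)-\Lambda_1(u,q)+\Lambda_0(p,q)=\Lambda_2(u,v)-\Lambda_0(p,q).
\]
The coefficients of $s^2$, $t^2$ and $st$ give \eqref{eq:sq} and \eqref{eq:mixed}.

For fixed $a$, let $W$ be the quotient of $V$ by the kernel of the form
$\langle\,\cdot,\cdot\,\rangle(a)$, so $\dim W\le\rho$. By \eqref{eq:sq},
Lemma~\ref{lem:anti} applies to the maps $V_0\to W\to U_0^*$ induced by $q_\beta$ and
$p_\beta$. It also applies with $C$ in place of $B$. Do both for each of three basis vectors
of $A$, and intersect the results. This gives $U'\subset U_0$ and $V'\subset V_0$, whose
codimensions in $U$ and $V$ add up to at most $6\rho+6\rho$, with the following property.
If
\[
U_B=\sum_\beta p_\beta U',\quad V_B=\sum_\beta q_\beta V',\quad
U_C=\sum_\gamma p_\gamma U',\quad V_C=\sum_\gamma q_\gamma V',
\]
then $\langle U_B,V_B\rangle=\langle U_C,V_C\rangle=0$.

Let $M_1\colon U_B\to V_C^*\ot A^*$ and $M_2\colon V_B\to U_C^*\ot A^*$ be the nets obtained
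by restricting the pairing. Pull the pairing back to the external direct sums
$(U_B\oplus U_C)\times(V_B\oplus V_C)$. Its diagonal blocks vanish, and the other two blocks
are $M_1$ and $M_2$, up to transposition. Therefore $\rho(M_1)+\rho(M_2)\le\rho$.

Finally, $p$ defines maps $U'\to U_B\ot B^*$ and $U'\to U_C\ot C^*$, and $q$ defines maps
$V'\to V_C\ot C^*$ and $V'\to V_B\ot B^*$. By \eqref{eq:mixed} and linearity in $T$, the
restriction of $L(T)$ to $U'\times V'$ is the sum of the pullbacks of $L_{M_1}(T)$ and
$L_{M_2}(T)$ along these maps. Restricting to $U'\times V'$ lowers the rank by at most
$12\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of Theorem~\ref{thm:stairs}(1)]
Proposition~\ref{prop:reduction} and Lemma~\ref{lem:cut} give $\Phi(b,c)\le bf(c/b)+12$. For
nets, Lemma~\ref{lem:cut} gives the bound without the term $12$. By
Corollary~\ref{cor:smooth}, $bf(c/b)\le b+b^2/(3b-c)$. Together with
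Proposition~\ref{prop:line}, this proves Theorem~\ref{thm:main}.

Now let $M$ be semistable, and choose $T_0$ of format $3\times b_0\times c_0$ with
$L_M(T_0)$ invertible. Then $wb_0=hc_0$. The tensor $T_0^{(k)}$ with
$k=\lfloor\min\{b/b_0,c/c_0\}\rfloor$ fits in $A\ot B\ot C$, and shows that
\[
\Phi(b,c)\ge b\,v(M,c/b)-wb_0/\rho .
\]
Hence $\liminf\Phi(b,c)/b\ge f(y)$ as $b\to\infty$ and $c/b\to y$. The opposite inequality
for the upper limit follows from the continuity of $f$.
\end{proof}

\section{Plateaus and hypersurfaces}\label{sec:exact}

\subsection{The plateaus}

For a stable torsion-free sheaf $N$ of slope $\nu>0$ and discriminant $\Delta$, put
\[
\kappa(N):=\nu-\frac{2\Delta}{\nu}.
\]
Then $P(\nu)-\Delta-1=\nu(\kappa(N)+3)/2$. Whenever $X(N)$ is defined, substitution gives
\begin{equation}\label{eq:kappa}
\varphi(X(N),\nu)=2-\frac{2}{\kappa(N)+3}.
\end{equation}

\begin{lemma}\label{lem:record}
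Let $E$ be as in Theorem~\ref{thm:stairs}(3), with slope $\lambda$. There is $\delta_0>0$
such that $\kappa(N)\le\kappa(E)$ for every stable torsion-free sheaf $N$ of slope
$0<\nu\le\lambda+\delta_0$. The inequality is strict if $3\le\nu<\lambda$.
\end{lemma}

\begin{proof}
We first recall an inequality from \cite{DLP}. Let $F$ be a stable bundle, and let
$N\not\simeq F$ have slope differing from that of $F$ by $\delta$, where $0\le\delta<3$. If
the slope of $N$ is at most that of $F$, then $\Hom(F,N)=\Ext^2(F,N)=0$ by stability and
Serre duality. Otherwise $\Hom(N,F)=\Ext^2(N,F)=0$. In both cases an Euler characteristic is
nonpositive, and Riemann--Roch gives
\begin{equation}\label{eq:dlp}
\Delta(N)\ge P(-\delta)-\Delta(F).
\end{equation}
Let $m$ be the rank of $E$ and $D=\frac12(1-m^{-2})$ its discriminant. Take $F=E$ and use
$P(-\delta)\ge1-3\delta/2$. For $N\not\simeq E$ and $\delta=|\nu-\lambda|<3$, we get
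\begin{equation}\label{eq:near}
\kappa(N)\le\nu-\frac{2D+2m^{-2}-3\delta}{\nu}.
\end{equation}
As $\nu\to\lambda$, the right side tends to $\kappa(E)-2/(m^2\lambda)$. This provides
$\delta_0$ and settles the range $\lambda<\nu\le\lambda+\delta_0$.

Now let $\nu\le\lambda$ and $N\not\simeq E$. We always have $\kappa(N)\le\nu$, which settles
the case of line bundles.

For $E=\cT(1)$ we have $\kappa(E)=11/5$, so we may assume $2<\nu\le5/2$. Then
\eqref{eq:dlp} with $F=\cO(2)$ gives $\Delta(N)\ge3/8$. Hence
$\kappa(N)\le\nu-3/(4\nu)\le11/5$.

Finally let $\lambda\ge3$. If $\nu\le\lambda-3$, then $\kappa(N)\le\lambda-3<\kappa(E)$. If
$\nu\ge3$ and $\delta=\lambda-\nu<3$, then \eqref{eq:near} gives
\[
\kappa(N)<\lambda-\delta+\frac{3\delta}\nu-\frac{2D}\nu\le\lambda-\frac{2D}\lambda=\kappa(E).
\]
Taking $N=\cO(3)$ shows that $\kappa(E)\ge3$. This covers the remaining case $\nu<3$.
\end{proof}

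\begin{proof}[Proof of Theorem~\ref{thm:stairs}(2)--(4)]
Let $E$, $\lambda$, $\delta_0$ be as in Lemma~\ref{lem:record}. By Lemma~\ref{lem:bundle},
the net $M_E$ has the parameters $(w,h,\rho)$ of the theorem. Its ratio is $x=X(E)$, and
$w/\rho=\varphi(x,\lambda)$. We have $1\le x<2$, because
$(\lambda-1)(\lambda+2)/2\ge\Delta(E)$.

We first show that $M_E$ is semistable. If not, then since $M_E$ is injective, the first
step of its filtration is a semistable subnet $M'$ of ratio $x'>x$. The inclusion
$H'\subset H^0(E)$ induces a nonzero map $N_{M'}\to E$. So $N_{M'}\ne0$, and
$\mu_{\min}(N_{M'})\le\lambda$ by the stability of $E$. Proposition~\ref{prop:key} gives a
stable sheaf $N$ of slope $0<\nu\le\lambda$ with $x'\le X(N)<2$. By \eqref{eq:kappa} and
Lemma~\ref{lem:record},
\[
\varphi(x',\lambda)\le\varphi(X(N),\nu)\le\varphi(x,\lambda).
\]
This contradicts $x'>x$. So $M_E$ is semistable, and $f(y)\ge w/\rho$ for $y\ge x$.

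Since $\varphi(x,\lambda+\delta_0)<\varphi(x,\lambda)$, we can choose $y$ with $x<y<2$ and
\[
y\le\varphi(y,\lambda+\delta_0)\le\varphi(x,\lambda).
\]
We check that $v(M,y)\le\varphi(x,\lambda)$ for every semistable net $M$. If $N_M=0$, then
$v(M,y)\le y$. Otherwise take $N$ and $\nu$ from Proposition~\ref{prop:key}. If
$\nu\ge\lambda+\delta_0$, then \eqref{eq:v} gives $v(M,y)\le\varphi(y,\lambda+\delta_0)$. If
$\nu\le\lambda+\delta_0$, it gives $v(M,y)\le\varphi(X(N),\nu)$, which is at most
$\varphi(x,\lambda)$ by \eqref{eq:kappa} and Lemma~\ref{lem:record}. Thus $f(y)=w/\rho$, and
(3) follows because $f$ is nondecreasing.

By Lemma~\ref{lem:record}, $\kappa$ is strictly increasing along the exceptional slopes in
$[3,4]$. The infinitely many slopes in $(3,4)$ therefore give distinct heights strictly
between $f(3/2)=5/3$ and $f(8/5)=12/7$. This proves (4).

The upper bound in (2) is Corollary~\ref{cor:smooth}. For $5/4<y\le3/2$, the net of
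$\cO(2)$ gives $f(y)\ge\min\{8,6y\}/5>3/2$. For $3/2<y<2$, choose $d$ with $2d/(d+1)\ge y$.
The net of $\cO(d)$ then gives $f(y)\ge yh/\rho>y$.
\end{proof}

\subsection{The hypersurfaces}

\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
Put $\delta=c-b$, $\eps=2b-c$ and $s=b+c+1$. Then $\delta+\eps=b$ and $s=3\delta+2\eps+1$.
Modulo $s$ we have
\[
4(3bc-1)\equiv-(3\delta^2+1),\qquad 3(3bc-1)\equiv-(\eps^2+\eps+1).
\]
So $s$ divides both $3\delta^2+1$ and $\eps^2+\eps+1$. Since $s\ge5$, the first forces
$\delta\ge2$. Then $s\ge2\eps+7$, and the second forces $\eps\ge3$. Substituting
$r=(3bc-1)/s$ gives
\begin{equation}\label{eq:gap}
r-\Big(b+\frac{b^2}{3b-c}\Big)=\frac{2b\delta\eps-b(2b+\eps)-(b+\eps)}{s(b+\eps)}.
\end{equation}

If a net gives an equation, then \eqref{eq:gap} is negative by Theorem~\ref{thm:main}. As
$\eps\le b$, this implies $2\delta\eps\le2b+\eps+1$, that is, $(2\delta-3)(\eps-1)\le4$.
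Hence $\delta=2$. Now $s$ divides $13$, so $\eps=3$ and $(r,b,c)=(8,5,7)$.

If any flattening gives an equation, then \eqref{eq:gap} is less than $12$. We have
$2b+1\le s\le4b$, $b+\eps\le2b$ and $\delta\eps\ge b\min\{\delta,\eps\}/2$. So
\eqref{eq:gap} is at least $\min\{\delta,\eps\}/8-1$. Hence $\min\{\delta,\eps\}<104$, and
the two divisibility conditions bound $s$.
\end{proof}

\section{Review of the cactus barrier}\label{sec:cactus}

The minors that a flattening provides for $\s_r$ also vanish on the $r$-th cactus variety
\cite[Thm.~1.3]{Bu}. This is the closure of the union of the spans of the length $r$
subschemes of the Segre variety. In large cubic formats it is much bigger than $\s_r$, and
this accounts for the barriers of \cite{EGOW}.

For three slices the two varieties coincide, by a familiar argument with commuting matrices
(compare \cite{St}). Let $T$ lie in the span of a subscheme $Z$ of length $r$. On each
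factor choose a linear form that vanishes nowhere on $Z$. Dividing by these forms maps
$A^*,B^*,C^*$ to the algebra $\cO(Z)$, and $T$ is the composition of multiplication with a
linear functional on $\cO(Z)$. One element of $A^*$ maps to $1$. So the slices of $T$ have
the form $QQ'$, $QX_1Q'$, $QX_2Q'$, where $X_1,X_2$ are commuting $r\times r$ matrices. A
commuting pair is a limit of simultaneously diagonalizable pairs \cite{MT}, and therefore
$T\in\s_r$.

Thus the cactus barrier would allow flattenings to reach the generic rank in every format
$3\times b\times c$. Theorem~\ref{thm:main} shows that for each fixed ratio $1<c/b<2$ and
large $b$ they stop well short of it. The obstruction is Bogomolov's inequality on the plane.

\end{document}
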